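# A Curvature Barrier to Second-Order Kullback–Leibler Convergence of Reflected Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhang derive an $\mathcal O(h^2)$ Kullback–Leibler (KL) discretization bound for diffusion samplers on $\mathbb R^n$ and propose extending their analysis to reflected diffusions. We determine when this rate survives. We treat arbitrary data on a smooth bounded domain, with constant positive scalar diffusion coefficients, uniform Euler–Maruyama steps and early stopping. The answer depends on a drift-corrected mean curvature $\kappa$ of the boundary. With exact score and initialization, mirror reflection has KL error $Ch^{3/2}+o(h^{3/2})$, where $C$ is an explicit multiple of the boundary integral of $\kappa^2$ against the target density. We then consider all local rules, deterministic or random, that return a proposal to the domain without using the step size or the previous state. One of them achieves error $\mathcal O(h^2)$ at the last two iterates if and only if $\kappa\ge0$ everywhere. Otherwise their best order is exactly $3/2$. When $\kappa\ge0$, capping the depth of the reflection by an exponential variable restores the three-term second-order bound. A step-dependent correction restores it for every $\kappa$.

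**Keywords.** Reflected diffusion models, Euler–Maruyama scheme, Kullback–Leibler divergence, boundary layer, mean curvature, lower bounds.

**AMS subject classifications.** 60J60, 65C30, 68T07, 94A17.

## 1. Introduction

A diffusion sampler can reproduce the marginals of a process much more accurately than it reproduces the paths. For the Euler–Maruyama scheme with step $h$, the path-space relative entropy is typically of order $h$. The marginal density, however, has a relative error of order $h$, and the KL divergence is locally quadratic in this error. Wu and Zhang [1] exploit this difference by combining the entropy production rate with weak backward error analysis. For the modified flow of the scheme, they bound the generation error by an $\mathcal O(h^2)$ term, a score term and an initialization term.

They also observe that their entropy identity has an analogue for reflected diffusions, and suggest extending the error analysis to bounded domains. This looks promising, since the standard mirror scheme has weak order one [2], just as the Euler–Maruyama scheme has on $\mathbb R^n$.

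We show that the extension meets a geometric obstruction. Let $H$ be the mean curvature of the boundary and $\nu$ its outward normal. Let $b$ and $A$ be the forward drift and diffusion coefficient, and set

$$
\kappa=H+\frac{b\cdot\nu}{A}.
$$

Where $\kappa\ne0$, mirror reflection creates a density error of size $\sqrt h$ in a layer of width $\sqrt h$. This costs $\mathcal O(h)$ in total variation but order $h^{3/2}$ in relative entropy. In the setting of Section 2 we prove three results.

**The exact error of mirror reflection.** With exact score and initialization, the KL error relative to the early-stopped density $\rho_\delta$ is

$$
c_0\,(2A_sh)^{3/2}\int_{\partial D}\kappa^2\rho_\delta\,dS+o(h^{3/2}),
\qquad
c_0=\frac{5\zeta(-\frac12)-\zeta(\frac12)}{4\sqrt{2\pi}}\approx0.042,
\tag{1.1}
$$

where $A_s$ is the sampler diffusion and $\zeta$ is the Riemann zeta function (Theorem 4.2). For reflected Brownian motion in dimension $n\ge2$, the integral is a weighted Willmore energy. It is positive for every smooth bounded domain and every data distribution.

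**A barrier for step-independent boundary rules.** Suppose $\kappa<0$ somewhere. Then no local rule that sees only the proposed point achieves error $o(h^{3/2})$ at both of the last two iterates. The rule may be randomized and need not be smooth. If the rule is an injective map, the same holds whenever $\kappa\not\equiv0$ (Theorem 5.2).

**Matching constructions.** If $\kappa\ge0$, it suffices to reflect the proposal and cap its depth by an exponential variable of rate $\kappa$. This gives a second-order bound with the same score coefficient as in [1]. A correction that uses $h$ gives the same bound for any $\kappa$ (Corollary 4.3).

### 1.1. Relation to existing work

On $\mathbb R^n$, second-order KL bounds were proved for Langevin discretizations in [3]. For diffusion samplers, see [4], which also contains a Gaussian lower bound of order $h^2$. Our results do not conflict with these or with the whole-space theorem of [1].

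Reflected diffusion models were introduced in [5, 6]. Their statistical rates are studied in [7], and several boundary treatments are compared in [8]. For reflected SDEs, projection has weak order $1/2$ [9], while mirror schemes have weak order one [2, 10]. Leimkuhler, Sharma and Tretyakov [10] also obtain weak order two using adaptive steps near the boundary. Those estimates concern smooth observables. We know of no earlier sharp KL rate for the mirror scheme, and of no lower bound covering all step-independent rules.

Several of our tools are classical. Boundary layers of Euler schemes are analyzed in [11]. Step-dependent boundary corrections involving $\zeta(1/2)$ are known for stopped diffusions [12]. Exponential variables appear in Lépingle's half-space scheme [13], which uses both the step size and the previous state. Our expansion follows the usual method of layer correctors and barrier functions. The lower bound uses the idea behind Blackwell's comparison of experiments [14], together with a nonnegative function from a Chebyshev system [15].

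## 2. Background

### 2.1. Forward diffusion process

**Assumption 2.1.** The set $D\subset\mathbb R^n$ is bounded, open and connected, with $C^\infty$ boundary. The drift $b$ belongs to $C^\infty(\overline D;\mathbb R^n)$. The constants $A,A_s>0$ and the times $0<\delta<T$ are fixed. The data distribution $\mu_0$ is any probability measure on $\overline D$.

This assumption holds throughout. Implied constants may depend on all these objects and on the boundary rule, but not on $h$.

We define $H$ as the sum of the principal curvatures, so that $H=(n-1)/R$ on a ball of radius $R$. When $n=1$, we set $H=0$ and let $dS$ be counting measure. Put $\beta=b\cdot\nu/A$, so that $\kappa=H+\beta$.

The forward process has drift $b$, noise $\sqrt{2A}\,dW_t$, normal reflection and initial law $\mu_0$. Its density satisfies

$$
\partial_t\rho=-\nabla\cdot(b\rho)+A\Delta\rho\quad\text{in }D,
\qquad
\partial_\nu\rho=\beta\rho\quad\text{on }\partial D.
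\tag{2.1}
$$

By parabolic regularity, the strong maximum principle and Hopf's lemma, $\rho$ is smooth and strictly positive on $\overline D\times(0,\infty)$.

Fix $r_0>0$ such that $r_0\|\beta\|_\infty\le1/2$ and

$$
x(p,r)=p-r\nu(p),\qquad p\in\partial D,\quad |r|<3r_0,
$$

are tubular coordinates. The volume element is $J(p,r)\,dS\,dr$, with $J(p,r)=1-H(p)r+\mathcal O(r^2)$.

### 2.2. Backward process and boundary rules

We use the adjustable-noise family of [1], whose exact reverse drift is $u=-b+(A+A_s)\nabla\log\rho$. By (2.1),

$$
-\partial_t\rho=\mathcal L_t\rho:=-\nabla\cdot(u\rho)+A_s\Delta\rho,
\qquad
u\cdot\nu=A_s\beta\quad\text{on }\partial D.
\tag{2.2}
$$

Set

$$
h=\frac{T-\delta}{N},\qquad t_k=T-kh,\qquad \ell=\sqrt{2A_sh}.
$$

Given a score estimate $\hat s$, let $\hat u=-b+(A+A_s)\hat s$. From the state $Z_k$, the sampler proposes

$$
Y_k=Z_k+h\hat u(Z_k,t_k)+\ell\xi_k,\qquad \xi_k\sim\mathcal N(0,I).
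$$

If $Y_k\in D$, then $Z_{k+1}=Y_k$. Otherwise $Z_{k+1}\sim R(Y_k,\cdot)$, where the *boundary rule* $R$ is a Markov kernel from $D^c$ to $\overline D$.

**Definition 2.2.** A rule is *step-independent* if it does not depend on $h$. Such a rule is *local* if

$$
\lambda(r):=\sup_{y\notin D,\ \operatorname{dist}(y,D)\le r}\int|x-y|\,R(y,dx)\longrightarrow0
\qquad(r\to0).
$$

It is *injective* if $R(y,\cdot)$ is the point mass at $F(y)$ on some collar $\{0<\operatorname{dist}(y,D)<r_1\}$, where $F$ is a one-to-one Borel map.

A step-independent rule may depend on $D$, $b$ and even $\mu_0$. Projection and mirror reflection are both local.

Our upper bounds use a specific family. Let $\phi$ be the standard normal density and $\bar\Phi(z)=\int_z^\infty\phi$. Define

$$
\Lambda(z)=\phi(z)-z\bar\Phi(z),\qquad
S(z)=2z\bar\Phi(z)-\phi(z),\qquad
m(z)=z^2-\frac{z\phi(z)}{\bar\Phi(z)}.
$$

Direct calculation gives

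$$
\Lambda(z)=\int_z^\infty\bar\Phi,\qquad
(m\bar\Phi)'=S,\qquad
\int_0^\infty S=0,\qquad
\int_0^\infty\Lambda=\tfrac14.
\tag{2.3}
$$

The ratio $\phi/\bar\Phi$ equals $z+z^{-1}+\mathcal O(z^{-3})$ at infinity, and its derivative is $(\phi/\bar\Phi)(\phi/\bar\Phi-z)$. Hence $m$ and $m'$ are bounded on $[0,\infty)$, and all higher derivatives grow at most polynomially.

**Definition 2.3.** Let $q,a\in C^\infty(\partial D)$ with $q\ge0$. The *normal rule* $(q,a)$ sends $p+r\nu(p)$, for $0\le r<r_0$, to

$$
p-\min\Big\{r+a(p)\ell^2m(r/\ell),\ \frac{\mathsf e}{q(p)}\Big\}\,\nu(p).
$$

Here $\mathsf e$ is an independent standard exponential variable and $\mathsf e/0=\infty$. More distant proposals are replaced by a uniform point of $D$. We write

$$
\kappa_R=\kappa-q-a.
$$

For small $\ell$, the first entry of the minimum is increasing in $r$ and vanishes at $r=0$. The rule $(0,0)$ is mirror reflection. Every rule $(q,0)$ is step-independent and local.

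### 2.3. Error measurement

Let $\pi_k$ be the law of $Z_k$, identified with its density when it has one. We set

$$
\varepsilon_k=\|\hat s(\cdot,t_k)-\nabla\log\rho_{t_k}\|_{L^2(\rho_{t_k})},
\qquad
\varepsilon^2=h\sum_{k<N}\varepsilon_k^2,
$$

$$
\mathcal E_N=\max_{k\in\{N-1,N\}}D_{\rm KL}(\rho_{t_k}\|\pi_k).
$$

The general lower bound concerns $\mathcal E_N$. Integrating a nonnegative upper bound on the entropy production rate, as in [1], controls every intermediate time, so any bound of that type controls $\mathcal E_N$.

We also use the Hellinger distance $\mathsf d(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. It is a metric, does not increase under Markov kernels, and satisfies $\mathsf d^2\le D_{\rm KL}$.

## 3. Boundary layer of one Euler–Maruyama step

### 3.1. Expansion of the transition operator

Let $\phi_n$ be the standard Gaussian density on $\mathbb R^n$. With the exact score, an input density $g$ produces the proposal density

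$$
G_tg(y)=\ell^{-n}\int_D\phi_n\Big(\frac{x+hu(x,t)-y}{\ell}\Big)g(x)\,dx.
\tag{3.1}
$$

Let $P_tg$ be the density after a normal rule is applied. The operator $P_t$ is linear and positive, and it preserves integrals.

A *profile* is a function $w(t,p,z)$ on $[\delta,T]\times\partial D\times[0,\infty)$, independent of $\ell$ and smooth in $(t,p)$, such that $w$ and all its $(t,p)$-derivatives are continuous and $\mathcal O(e^{-cz})$ for some common $c>0$. Define $[w](x(p,r))=w(t,p,r/\ell)$ for $0<r<r_0$, and $[w]=0$ elsewhere in $D$.

In estimates on $D$, we write $z=\operatorname{dist}(x,\partial D)/\ell$. Estimates are uniform in $t$, and $c>0$ may decrease from line to line. A term is *negligible* if it is $\mathcal O(\ell^i)$ for every $i$.

**Lemma 3.1.** Let $g$ be smooth on $\overline D\times[\delta,T]$, and write $g_0=g(p,t)$ and $g_1=\partial_\nu g(p,t)$.

(a) We have

$$
G_tg(p+\ell z\nu)=g_0\bar\Phi(z)+\ell\Big(\frac{\beta-H}{2}g_0\phi(z)-g_1\Lambda(z)\Big)+\text{error}.
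\tag{3.2}
$$

The error is $\mathcal O(\ell^2e^{-cz}+\ell^4)$ for $0\le z<r_0/\ell$. It is $\mathcal O(\ell^2)$ for negative $z$ in bounded sets.

(b) For a normal rule, there is a profile $F_2$ such that

$$
P_tg=g+h\mathcal L_tg+\ell[F_1]+\ell^2[F_2]+\mathcal O(\ell^3e^{-cz}+\ell^4),
\tag{3.3}
$$

where

$$
F_1=\kappa_Rg_0S-2(g_1-\beta g_0)\Lambda.
\tag{3.4}
$$

(c) For a normal rule and a profile $w$, there is a profile $w^\sharp$ such that

$$
P_t[w]=[\mathcal Kw]+\ell[w^\sharp]+\mathcal O(\ell^2e^{-cz}+\ell^4),
\tag{3.5}
$$

where $\mathcal Kw(z)=\int_0^\infty\big(\phi(z-z')+\phi(z+z')\big)w(z')\,dz'$.

*Proof.* We first establish the form of the expansions and then compute their coefficients.

*Step 1: Gaussian integrals near the boundary.* Extend $g$ and $u$ smoothly to $\mathbb R^n$ with compact support. Consider the integral in (3.1), taken over $D$ or $D^c$, in either of two cases:

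- the input is $g$, and $y$ lies on the opposite side of $\partial D$ from the region of integration;
- the input is $[w]$, and $y$ lies on either side.

Put $L=\log^2(1/\ell)$. In both cases the integral is negligible if $\operatorname{dist}(y,\partial D)>\ell L$. The contribution of $|x-y|>\ell L$ is always negligible.

In the remaining region, write $y=x(p,\ell z)$ and $x=x(\exp_p(\ell\eta),\ell z')$, where $\exp_p$ is the exponential map of $\partial D$. The argument of $\phi_n$ becomes

$$
\Xi_\ell=\frac{x(\exp_p(\ell\eta),\ell z')-x(p,\ell z)}{\ell}+\frac{\ell\,u(x,t)}{2A_s}.
$$

This function is smooth through $\ell=0$, with $\Xi_0=\eta+(z-z')\nu(p)$. The rescaled Jacobian is also smooth and equals $1$ at $\ell=0$. Their Taylor coefficients in $\ell$ are polynomials in $(\eta,z,z')$, smooth in $(t,p)$, and their $\ell$-derivatives have polynomial bounds.

All three variables are $\mathcal O(L)$. For small $\ell$ we therefore have $|\Xi_{\ell'}-\Xi_0|\le1$ whenever $0\le\ell'\le\ell$, and hence $\phi_n(\Xi_{\ell'})\le Ce^{-|\Xi_0|^2/4}$.

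Apply Taylor's formula in $\ell$ to the integrand, with $z'$ fixed. Only $p$-derivatives of $w$ occur. Each coefficient, and each remainder divided by its power of $\ell$, is bounded by a polynomial times

$$
e^{-(|\eta|^2+(z-z')^2)/4}.
$$

In the first case $|z-z'|=|z|+|z'|$. In the second there is an additional factor $e^{-cz'}$. Extend the coefficient integrals to all $\eta$ and to the whole half-line in $z'$, at negligible cost.

This gives expansions of every order. Their coefficients are smooth in $(t,p,z)$ and decay exponentially in $|z|$, together with their derivatives. The remainder at order $i$ is $\mathcal O(\ell^ie^{-c|z|})$ plus a negligible term.

For $y\in D$ and input $g$, write $\int_D=\int_{\mathbb R^n}-\int_{D^c}$. The second integral has just been expanded. The first is the pushforward of $g$ by $x\mapsto x+hu$, followed by Gaussian convolution. It equals $g+h\mathcal L_tg+\mathcal O(h^2)$.

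*Step 2: the coefficients in (a).* Fix $z$, let $y=p+\ell z\nu$, and substitute $x=y+\ell(\eta-s\nu)$ with $\eta$ tangent at $p$. To first order, the condition $x\in D$ reads

$$
s>z+\tfrac\ell2\mathrm{II}(\eta,\eta),
$$

where the second fundamental form $\mathrm{II}$ has trace $H$.

First-order terms odd in $\eta$ integrate to zero. Apart from these, (2.2) shows that the drift multiplies the Gaussian weight by $1+\ell\beta s/2$, while $g(x)=g_0-\ell(s-z)g_1$ to first order. The curvature, the drift and the variation of $g$ therefore contribute

$$
-\tfrac\ell2Hg_0\phi(z),\qquad \tfrac\ell2\beta g_0\phi(z),\qquad -\ell g_1\Lambda(z),
$$

respectively. This proves (a).

*Step 3: the returned mass.* For a bounded input $f$, let

$$
M(z')=J(p,-\ell z')\,G_tf(p+\ell z'\nu)\,\mathbf 1_{\{\ell z'<r_0\}},
$$

and define $z_*$ by $z_*+\ell a\,m(z_*)=z$. Up to a negligible term, $P_tf=G_tf+\mathcal Bf$ on $D$, where

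$$
\mathcal Bf(x(p,\ell z))=\frac{e^{-q\ell z}}{J(p,\ell z)}
\left(\frac{M(z_*)}{1+\ell a\,m'(z_*)}+q\ell\int_{z_*}^\infty M(z')\,dz'\right).
\tag{3.6}
$$

The two terms correspond to an inactive and an active exponential cap.

We have $z_*-z=\mathcal O(\ell)$ uniformly. Moreover, $z_*=z-\ell a\,m(z)+\cdots$ has an expansion with polynomially bounded coefficients and remainders. Substituting Step 1 into (3.6) gives expansions whose coefficients are profiles. For $f=[w]$, the leading terms of $G_tf$ and $\mathcal Bf$ sum to $\mathcal Kw$. This proves (c).

For $f=g$, (2.3) and (3.2) give, at fixed $z$,

$$
\mathcal Bg=g_0\bar\Phi+\ell\Big(\frac{\beta-H}2g_0\phi-g_1\Lambda+2Hg_0z\bar\Phi-(q+a)g_0S\Big)+\mathcal O(\ell^2).
$$

Add (3.2) at $-z$, and subtract $g=g_0-\ell zg_1+\mathcal O(\ell^2)$. The terms of order zero cancel. Since $\Lambda(-z)=\Lambda(z)+z$, the coefficient of $\ell$ is

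$$
(H-q-a)g_0S+\beta g_0\phi-2g_1\Lambda.
$$

The identity $\phi-2\Lambda=S$ turns this into (3.4). ∎

### 3.2. The layer equation

For $g=\rho_t$, the boundary condition removes the second term of (3.4). The remaining defect has zero mass along each normal, which allows us to absorb it in a decaying corrector.

**Lemma 3.2.** If $F$ is a profile with $\int_0^\infty F\,dz=0$ for all $(t,p)$, there is a profile $w$ with $w-\mathcal Kw=F$. For $F=S$, the resulting solution $W$ satisfies

$$
\int_0^\infty W^2\,dz=2c_0.
$$

*Proof.* Extend functions evenly in $z$, so that $\mathcal K$ is convolution with $\phi$. The Fourier transform $\widehat F(k)=\int_{\mathbb R}e^{-ikz}F\,dz$ is even, bounded and holomorphic in a strip about the real axis. It vanishes to at least second order at zero.

On a sufficiently narrow strip, $e^{k^2/2}-1$ has only its double zero at the origin. Hence $\widehat U=\widehat F/(e^{k^2/2}-1)$ is holomorphic there, with Gaussian decay. Shifting the inversion contour shows that $U$ decays exponentially. The same argument applies to every $(t,p)$-derivative, so $w=F+U$ is the required profile.

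Differentiating $\int_0^\infty\bar\Phi(z)\sin(kz)\,dz=(1-e^{-k^2/2})/(2k)$ in $k$ gives

$$
\widehat S(k)=e^{-k^2/2}-\frac{2(1-e^{-k^2/2})}{k^2}.
$$

Therefore $\widehat W(k)=Q(k^2/2)$, where $Q(v)=(e^v-1)^{-1}-v^{-1}$. By Plancherel's theorem,

$$
\int_0^\infty W^2\,dz=\frac1{2\sqrt2\,\pi}\int_0^\infty v^{-1/2}Q(v)^2\,dv.
$$

One checks that $Q^2=-Q'-Q-2(Q+\frac12)/v$. The classical Mellin formulas for $\zeta$ [16, §2.7] give

$$
\int_0^\infty v^{-1/2}Q\,dv=\sqrt\pi\,\zeta(\tfrac12),
\qquad
\int_0^\infty v^{-3/2}(Q+\tfrac12)\,dv=-2\sqrt\pi\,\zeta(-\tfrac12).
$$

One integration by parts now yields $\int_0^\infty v^{-1/2}Q^2\,dv=\sqrt\pi\,(5\zeta(-\frac12)-\zeta(\frac12))$. ∎

## 4. Error analysis of the normal rules

### 4.1. Stability

**Lemma 4.1.** Fix a normal rule and $c>0$. Suppose that, for $k_0\le k<N$,

$$
\|e_{k_0}\|_\infty\le M,
\qquad
|e_{k+1}-P_{t_k}e_k|\le M(\ell e^{-cz}+\ell^2).
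$$

For small $h$, we have $\max_{k_0\le k\le N}\|e_k\|_\infty\le CM$, where $C$ is independent of $k_0$ and $M$.

*Proof.* Choose $v\in C^\infty(\overline D)$ with $v\ge2$ and $\partial_\nu v-\beta v=2$. For example, prescribe $v=3$ and $\partial_\nu v=3\beta+2$ on the boundary, and cut off $v-3$ in a thin collar.

By (2.3), the corresponding profile $F_1=\kappa_RvS-4\Lambda$ has integral $-1$. Lemma 3.2 gives a time-independent profile $w$ with

$$
w-\mathcal Kw=F_1+ce^{-cz}.
$$

Put $V=v+\ell[w]$. For small $h$ we have $1\le V\le C$, and Lemma 3.1 gives $P_tV=V-c\ell e^{-cz}+\mathcal O(\ell^2)$. Consequently,

$$
P_tV+c(\ell e^{-cz}+\ell^2)\le(1+C\ell^2)V.
$$

Positivity of $P_t$ and induction imply

$$
|e_k|\le M\max\{1,c^{-1}\}(1+C\ell^2)^{k-k_0}V.
$$

The claim follows because $N\ell^2=2A_s(T-\delta)$. ∎

### 4.2. Discretization error

**Theorem 4.2 (Exact leading error).** Use a normal rule, the exact score, and $\pi_0=\rho_T$. As $N\to\infty$,

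$$
D_{\rm KL}(\rho_\delta\|\pi_N)=c_0(2A_sh)^{3/2}\int_{\partial D}\kappa_R^2\rho_\delta\,dS+o(h^{3/2}).
\tag{4.1}
$$

Uniformly in $k\le N$,

$$
\|\pi_k-\rho_{t_k}\|_1=\mathcal O(h),
\qquad
D_{\rm KL}(\rho_{t_k}\|\pi_k)=\mathcal O(h^{3/2}).
$$

If $\kappa_R\equiv0$, then also $\max_{k\le N}\|\pi_k-\rho_{t_k}\|_\infty=\mathcal O(h)$.

*Proof.* *Step 1: the first corrector.* Set

$$
w_1(t,p,z)=\kappa_R(p)\rho_t(p)W(z),
\qquad
\rho^{(1)}_t=\rho_t+\ell[w_1(t)].
$$

By (2.2) and Lemmas 3.1 and 3.2, there is a profile $F$ such that

$$
P_t\rho^{(1)}_t-\rho^{(1)}_{t-h}=\ell^2[F]+\mathcal O(\ell^3e^{-cz}+\ell^4).
\tag{4.2}
$$

Here the change of $\ell[w_1]$ over one time step is $\mathcal O(\ell^3e^{-cz})$ and is included in the remainder.

*Step 2: the second corrector.* We claim that $\int_0^\infty F\,dz=0$. Given $\psi\in C^\infty(\partial D)$, choose $f\in C_c^\infty(\mathbb R^n)$ with $f(x(p,r))=\psi(p)$ for $|r|\le2r_0$.

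A normal rule does not change the value of $f$, except on the negligible event of a distant proposal. Thus, for uniformly bounded $g$,

$$
\int_DfP_tg=\int_Dg\big(f+h(u\cdot\nabla f+A_s\Delta f)\big)+\mathcal O(h^2).
\tag{4.3}
$$

Take $g=\rho_t$ and integrate by parts. There are no boundary terms, since $\partial_\nu f=0$ and $(u\cdot\nu)\rho=A_s\partial_\nu\rho$. Hence $\int f(P_t\rho_t-\rho_{t-h})=\mathcal O(\ell^4)$.

The function $\ell[w_1]$ and its time derivative have $L^1$ norm $\mathcal O(\ell^2)$. By (4.3), its contribution to the left side of (4.2), tested against $f$, is also $\mathcal O(\ell^4)$. It follows that

$$
\ell^3\int_{\partial D}\psi(p)\int_0^\infty F(t,p,z)\,dz\,dS=\mathcal O(\ell^4).
$$

Letting $\ell\to0$ proves the claim for $t>\delta$, and continuity covers $t=\delta$.

Lemma 3.2 now provides a profile $w_2$ with $w_2-\mathcal Kw_2=F$. The function $\tilde\rho=\rho+\ell[w_1]+\ell^2[w_2]$ satisfies

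$$
P_t\tilde\rho_t-\tilde\rho_{t-h}=\mathcal O(\ell^3e^{-cz}+\ell^4).
$$

*Step 3: the initial layer.* Let $y_0=[w_1(T)]$ and $y_{k+1}=P_{t_k}y_k$. Apply Lemma 4.1 to $e_k=\pi_k+\ell y_k-\tilde\rho_{t_k}$, with $M=C\ell^2$. We obtain, uniformly in space and in $k$,

$$
\pi_k=\rho_{t_k}+\ell[w_1(t_k)]-\ell y_k+\mathcal O(\ell^2).
\tag{4.4}
$$

Since $P_t$ is an $L^1$ contraction, $\|y_k\|_1\le C\ell$. Lemma 4.1 also gives $\|y_k\|_\infty\le C$.

For each fixed $i\ge1$, iterating (3.5) gives $y_i=[\mathcal K^iw_1(T)]+\mathcal O_i(\ell)$. The kernel of $\mathcal K^i$ is bounded by $Ci^{-1/2}$. Applying Lemma 4.1 from step $i$ therefore yields

$$
\limsup_{N\to\infty}\|y_N\|_\infty\le Ci^{-1/2}.
$$

As $i$ is arbitrary, $\|y_N\|_\infty\to0$. Hence $\|y_N\|_2^2\le\|y_N\|_1\|y_N\|_\infty=o(\ell)$.

*Step 4: relative entropy.* By (4.4), $\pi_k/\rho_{t_k}=1+\mathcal O(\ell)$ uniformly. Both densities have mass one, so

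$$
D_{\rm KL}(\rho_{t_k}\|\pi_k)=\big(\tfrac12+\mathcal O(\ell)\big)\int_D\frac{(\pi_k-\rho_{t_k})^2}{\rho_{t_k}}.
$$

The integral is $\mathcal O(\ell^3)$ for every $k$. At $k=N$, Step 3 shows that it equals

$$
\ell^3\int_{\partial D}\kappa_R^2\rho_\delta\,dS\int_0^\infty W^2\,dz+o(\ell^3).
$$

This proves (4.1). The $L^1$ bound follows from (4.4). If $\kappa_R\equiv0$, then $w_1$ and all $y_k$ vanish, which gives the last assertion. ∎

Thus the mirror scheme is first-order accurate even in total variation, yet its KL order is $3/2$ unless $\kappa\equiv0$. The leading constant does not depend on $T$, because the layer is maintained by the last steps of the run.

### 4.3. Total error

**Corollary 4.3.** Use the normal rule $(0,\kappa)$, or the step-independent rule $(\kappa,0)$ if $\kappa\ge0$. For small $h$, any measurable score estimate and any initial law,

$$
\max_{k\le N}D_{\rm KL}(\rho_{t_k}\|\pi_k)
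\le Ch^2+\frac{(A+A_s)^2}{2A_s}\varepsilon^2+2D_{\rm KL}(\rho_T\|\pi_0).
$$

Neither $C$ nor the threshold on $h$ depends on $\hat s$ or $\pi_0$.

*Proof.* We may assume that the right side is finite. Let $\bar\pi_k$ be the law of the exact-score chain started from $\rho_T$. Theorem 4.2 gives $\bar\pi_k/\rho_{t_k}=1+\mathcal O(h)$. The Gaussian KL formula, the chain rule and data processing give

$$
K_k:=D_{\rm KL}(\bar\pi_k\|\pi_k)
\le D_{\rm KL}(\rho_T\|\pi_0)+(1+Ch)\frac{(A+A_s)^2}{4A_s}\varepsilon^2.
$$

Put $v=\log(d\bar\pi_k/d\pi_k)$. Then

$$
D_{\rm KL}(\rho_{t_k}\|\pi_k)
=D_{\rm KL}(\rho_{t_k}\|\bar\pi_k)+K_k+\int(\rho_{t_k}-\bar\pi_k)v
\le Ch^2+K_k+Ch\int\bar\pi_k|v|.
$$

Since $v-1+e^{-v}\ge\frac13\min\{v^2,|v|\}$, for small $h$ we have

$$
Ch|v|\le\tfrac12(v-1+e^{-v})+C'h^2.
$$

Also $\int\bar\pi_k(v-1+e^{-v})\le K_k$. The divergence is therefore at most $C''h^2+\frac32K_k$, and the claim follows. ∎

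## 5. A lower bound for step-independent rules

An accurate rule must carry the mass that leaves $D$ onto the deficit left inside. A step-independent rule must do so for the steps $h$, $h/2$ and $h/3$ simultaneously. Where $\kappa<0$, we find a linear combination of the three outgoing densities that is nonnegative to the relevant order, while the same combination of deficits is negative. Since Markov kernels preserve positivity, this forces an error.

For $j=1,2,3$, define

$$
f_j(z)=\bar\Phi(\sqrt j\,z),
\qquad
g_j(z)=\frac{\phi(\sqrt j\,z)}{\sqrt j}=zf_j(z)+\int_z^\infty f_j.
$$

**Lemma 5.1.** There are continuous functions $\alpha_j:[0,\infty]\to\mathbb R$ and constants $\gamma,C>0$ such that

$$
\Psi_\theta=\sum_{j=1}^3\alpha_j(\theta)f_j,
\qquad
\Gamma_\theta=\sum_{j=1}^3\alpha_j(\theta)g_j
$$

have the following properties for all $\theta\in[0,\infty]$ and $z\ge0$:

- $\Psi_\theta(z)\ge0$, with equality at $z=\theta$ if $\theta<\infty$;
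- $0\le\Gamma_\theta(z)\le Ce^{-z}$, and $\Gamma_\theta(z)\ge\gamma$ for $z\le2$.

*Proof.* Write $\omega(s)=e^{-s^2/2}$. For finite $\theta$, let

$$
v_\theta=\frac{\int_\theta^\infty\omega^2(\omega(\theta)-\omega)\,ds}{\int_\theta^\infty\omega(\omega(\theta)-\omega)\,ds}\in(0,\omega(\theta)),
$$

and set $v_\infty=\omega(\infty)=0$. Define

$$
\Psi_\theta(z)=\int_z^\infty\omega(s)\big(\omega(s)-\omega(\theta)\big)\big(\omega(s)-v_\theta\big)\,ds.
$$

Since $\int_z^\infty\omega^j=\sqrt{2\pi/j}\,f_j(z)$, this function has the required form, with coefficients continuous on $[0,\infty]$.

For finite $\theta$, the choice of $v_\theta$ gives $\Psi_\theta(\theta)=0$. The sign of the integrand shows that $\Psi_\theta$ decreases up to $\theta$, then increases, and finally decreases to zero. It is therefore positive away from $\theta$. The function $\Psi_\infty$ is positive everywhere.

Finally, $\Gamma_\theta(z)=z\Psi_\theta(z)+\int_z^\infty\Psi_\theta\ge0$. For $z\le2$, this is at least $\int_2^\infty\Psi_\theta$, which is a positive continuous function of $\theta$ on a compact set. The upper bound follows from the boundedness of the coefficients. ∎

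**Theorem 5.2 (Curvature barrier).** There is a universal constant $c_1>0$ with the following property. Let $R$ be a local, step-independent rule. For each $N$, use any initial law and any score estimate whose last-step error satisfies $\varepsilon_{N-1}^2=o(h^{1/2})$. Then, with $h=(T-\delta)/N$ and $\kappa_\pm=\max\{\pm\kappa,0\}$,

$$
\liminf_{N\to\infty}\frac{\max\{\mathcal E_N,\mathcal E_{2N},\mathcal E_{3N}\}}{(2A_sh)^{3/2}}
\ge c_1\int_{\partial D}\kappa_-^2\rho_\delta\,dS.
\tag{5.1}
$$

If $R$ is also injective, (5.1) holds with $\kappa^2$ in place of $\kappa_-^2$.

*Proof.* *Step 1: reduction to one step.* Start from $\rho_{\delta+h/j}$ and take one exact-score step of size $h/j$. Let $G_j$ be the proposal density and $\mu_j$ the resulting law. Thus

$$
\mu_j(dx)=G_j(x)\mathbf 1_D(x)\,dx+\int_{D^c}G_j(y)R(y,dx)\,dy.
\tag{5.2}
$$

Replacing the exact score in this step by the estimate from the $jN$-step run costs at most $Ch\,\varepsilon_{jN-1}^2=o(\ell^3)$ in KL. Replacing the input by that run's penultimate law then changes the output by at most $\mathcal E_{jN}^{1/2}$ in Hellinger distance. The result is the final law of the run, which is within $\mathcal E_{jN}^{1/2}$ of $\rho_\delta$. Hence

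$$
d:=\max_j\mathsf d(\mu_j,\rho_\delta)\le2\max_j\mathcal E_{jN}^{1/2}+o(\ell^{3/2}).
\tag{5.3}
$$

*Step 2: outgoing mass and deficit.* Apply (3.2) with $\ell/\sqrt j$ in place of $\ell$, and use $\partial_\nu\rho=\beta\rho$. At an exterior point $y=p'+\ell z'\nu(p')$ with $\ell z'<r_0$,

$$
G_j(y)=\rho_\delta(p')\Big((1+\ell\beta(p')z')f_j(z')-\frac{\ell\kappa(p')}2g_j(z')\Big)
+\mathcal O(\ell^2e^{-cz'}+\ell^4).
\tag{5.4}
$$

At an interior point $x=p-\ell z\nu(p)$ with $1\le z\le2$,

$$
\rho_\delta(x)-G_j(x)=\rho_\delta(p)\Big((1-\ell\beta(p)z)f_j(z)+\frac{\ell\kappa(p)}2g_j(z)\Big)+\mathcal O(\ell^2).
\tag{5.5}
$$

The factors multiplying $f_j$ are positive and do not depend on $j$.

We use test functions

$$
\chi_j(x)=\psi(p)\,\alpha_j(\theta(x))\,\mathbf 1_{\{1\le z\le2\}},
$$

where $\psi\in\{\kappa_-,\kappa_+\}$ and the Borel function $\theta$ are chosen below. Put $\mathcal I=\int_{\partial D}\psi^2\rho_\delta\,dS$. By (5.2),

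$$
\Sigma:=\sum_j\int\chi_j\,d(\mu_j-\rho_\delta)=I_{\rm out}-I_{\rm in},
$$

where

$$
I_{\rm out}=\int_{D^c}\int\sum_j\chi_j(x)G_j(y)\,R(y,dx)\,dy,
\qquad
I_{\rm in}=\int_D\sum_j\chi_j(\rho_\delta-G_j)\,dx.
$$

Proposals outside any fixed collar contribute negligibly to $I_{\rm out}$.

Inside the collar, the nearest-point projection is Lipschitz. Therefore

$$
\kappa_\mp(p)\kappa_\pm(p')\le C|\kappa(p)-\kappa(p')|\le C|x-y|.
$$

Locality and dominated convergence now give

$$
\int_{\ell z'<r_0}\int_{1\le z\le2}\ell\,\kappa_\mp(p)\kappa_\pm(p')e^{-z'}R(y,dx)\,dy
\le C\ell^2\int_0^{r_0/\ell}e^{-z'}\lambda(\ell z')\,dz'=o(\ell^2).
\tag{5.6}
$$

*Step 3: negative curvature.* Choose $\psi=\kappa_-$ and $\theta(x)=z$. The term $\Psi_{\theta(x)}(z)$ arising from (5.5) vanishes. Lemma 5.1 gives

$$
I_{\rm in}\le-\tfrac\gamma2\ell^2\mathcal I+\mathcal O(\ell^3).
$$

In (5.4), both $\Psi_{\theta(x)}(z')$ and $\Gamma_{\theta(x)}(z')$ are nonnegative. The integrand of $I_{\rm out}$ is thus at least

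$$
-C\ell\,\kappa_-(p)\kappa_+(p')e^{-z'}-C(\ell^2e^{-cz'}+\ell^4).
$$

By (5.6), $I_{\rm out}\ge-o(\ell^2)$. Consequently,

$$
|\Sigma|\ge\tfrac\gamma2\ell^2\mathcal I-o(\ell^2).
\tag{5.7}
$$

*Step 4: positive curvature for injective rules.* Choose $\psi=\kappa_+$. If $x=F(y)$ for some $y$ in the collar of injectivity, set $\theta(x)=\operatorname{dist}(y,D)/\ell$. Otherwise set $\theta(x)=\infty$. This function is Borel, because an injective Borel map has a Borel image and a Borel inverse.

Now $\Psi_{\theta(x)}(z)\ge0$ in (5.5), so

$$
I_{\rm in}\ge\tfrac\gamma2\ell^2\mathcal I-\mathcal O(\ell^3).
$$

In (5.4), $\Psi_{\theta(F(y))}(z')=0$. The integrand of $I_{\rm out}$ is therefore at most

$$
C\ell\,\kappa_+(p)\kappa_-(p')e^{-z'}+C(\ell^2e^{-cz'}+\ell^4).
$$

Thus $I_{\rm out}\le o(\ell^2)$, and (5.7) holds for this choice too.

*Step 5: conversion to relative entropy.* Let $\bar\alpha=\max_{j,\theta}|\alpha_j(\theta)|$. We have

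$$
\|\chi_j\|^2_{L^2(\rho_\delta)}\le\bar\alpha^2\ell\,\mathcal I+\mathcal O(\ell^2).
$$

Factor $\mu_j-\rho_\delta=(\sqrt{\mu_j}-\sqrt{\rho_\delta})(\sqrt{\mu_j}+\sqrt{\rho_\delta})$ with respect to a common dominating measure. Cauchy–Schwarz gives

$$
|\Sigma|\le\sum_jd\big(2\|\chi_j\|_{L^2(\rho_\delta)}+\|\chi_j\|_\infty d\big)
\le6\bar\alpha\,d\sqrt{\ell\,\mathcal I+\mathcal O(\ell^2)}+Cd^2.
$$

On any subsequence where $d^2/\ell^3$ is bounded, the last term is $o(\ell^2)$. Comparison with (5.7) yields

$$
\liminf_{N\to\infty}\frac{d^2}{\ell^3}\ge\frac{\gamma^2}{144\bar\alpha^2}\,\mathcal I.
$$

Together with (5.3), this proves (5.1). For an injective rule, take the better of the two choices of $\psi$ and use $\kappa^2=\kappa_-^2+\kappa_+^2$. The constant $c_1=\gamma^2/(1152\bar\alpha^2)$ works in both cases. ∎

**Corollary 5.3.** With the exact score and $\pi_0=\rho_T$, the following table holds for every data distribution. An entry $h^2$ means that some rule in the class achieves $\mathcal E_N=\mathcal O(h^2)$. An entry $h^{3/2}$ means that $\mathcal O(h^{3/2})$ is achieved and $o(h^{3/2})$ is impossible.

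| Class of rules | $\kappa\equiv0$ | $\kappa\ge0,\ \kappa\not\equiv0$ | $\kappa<0$ somewhere |
|---|---|---|---|
| Local, step-independent, injective | $h^2$ | $h^{3/2}$ | $h^{3/2}$ |
| Local, step-independent | $h^2$ | $h^2$ | $h^{3/2}$ |
| Allowed to depend on $h$ | $h^2$ | $h^2$ | $h^2$ |

*Proof.* Corollary 4.3 gives the entries $h^2$. When $\kappa\equiv0$, both of its rules reduce to the mirror rule, which is injective. Theorem 4.2 shows that the mirror rule always achieves $\mathcal O(h^{3/2})$. Theorem 5.2 gives the impossibility statements. ∎

## 6. Examples

**Example 6.1 (Reflected Brownian motion).** Let $b=0$ and $n\ge2$. At a boundary point farthest from the origin, $H>0$. Mirror reflection therefore has KL order exactly $3/2$ on every smooth bounded domain. This includes uniform data, whose score vanishes identically.

The exponential cap restores order two on every mean-convex domain, and in particular on every smooth convex one. On an annulus, $H<0$ along the inner boundary, so no local step-independent rule achieves $\mathcal E_N=o(h^{3/2})$.

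**Example 6.2 (Reflected Ornstein–Uhlenbeck process).** Take $b=-x/2$ and $A=1/2$, the coefficients used in [1]. Then

$$
\kappa=H-x\cdot\nu.
$$

Mirror reflection has error $\mathcal O(h^2)$ exactly when $H=x\cdot\nu$. Up to scaling, this is the equation for self-shrinkers of mean curvature flow.

On a centered ball of radius $R$, the mirror rule achieves order two if and only if $R^2=n-1$. Some local step-independent rule achieves $\mathcal E_N=\mathcal O(h^2)$ if and only if $R^2\le n-1$. On an interval $(x_0,x_1)$, the two values of $\kappa$ are $x_0$ and $-x_1$. Their sum is negative, so the barrier applies to every bounded interval.

**Example 6.3 (Constrained Langevin sampling).** Let $\mu_0$ have a smooth positive density $\rho$ on $\overline D$, and take $b=A\nabla\log\rho$. The sampler is then the unadjusted Langevin algorithm with a boundary rule, and $\kappa=H+\partial_\nu\log\rho$.

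Theorem 5.2 permits us to start from any invariant law $\pi^h$ of this chain. In that case $\mathcal E_N=D_{\rm KL}(\rho\|\pi^h)$, so (5.1) is a lower bound on the stationary bias itself.

**Example 6.4 (An exact check on the half-line).** Although the half-line is unbounded, it shows where the sign condition comes from. Take $\rho(r)=e^{-\beta r}$ on $r>0$, with $\beta>0$, and the proposal $r-\beta\ell^2/2+\ell\xi$. The outgoing density at distance $r$ is

$$
M(r)=e^{\beta r}\bar\Phi(r/\ell+\beta\ell/2).
$$

The deficit at depth $r$ is

$$
e^{-\beta r}\bar\Phi(r/\ell-\beta\ell/2)=e^{-\beta r}\Big(M(r)+\beta\int_r^\infty M\Big).
$$

The rule $r\mapsto\min\{r,\mathsf e/\beta\}$ thus preserves $\rho$ exactly for every step size. For $\beta<0$, the same formula would require negative transition probabilities.

## 7. Conclusions

On a smooth bounded domain, weak order one does not imply a second-order KL bound. Mirror reflection has the exact leading error (1.1). Within the class of local step-independent rules, second order at the last two iterates can be recovered precisely when $H+b\cdot\nu/A\ge0$. When this condition fails, a second-order Euler–Maruyama sampler with a local boundary rule needs more information than the proposed point, and the step size is enough.

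### 7.1. Outlooks and future work

*Other schemes.* Theorem 5.2 does not cover rejection or billiard rules, which use the previous state. It is a bound in terms of the last step size, so it also leaves room for gains from grids refined near the end of the run. For general rules it concerns two consecutive iterates and three step sizes. For normal rules, (4.1) concerns the final iterate alone.

*Dimension and regularity.* The leading constant in (4.1) is explicit, and $c_1$ is independent of the dimension. We have not tracked how the remainders depend on $n$ or $\delta$. Domains with corners, state-dependent diffusion and the deterministic case $A_s=0$ require separate arguments.
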